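# Sparse Mixed Policies Need No Extra Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex constrained reinforcement learning (RL) can be reduced to calls of an ordinary RL algorithm. With $m$ measurements, a mixture of $m+1$ of the resulting policies suffices. Reductions that achieve this sparsity assume that the measurement vector of each policy is known, although in RL it must be estimated from rollouts. We ask how many rollouts sparsity costs. For returns of norm at most $Q$, we find an $\epsilon$-approximate mixture of at most $2m$ policies with $O(Q^2/\epsilon)$ oracle calls and $O(Q^2/\epsilon)$ rollouts in total. The bound has no dependence on $m$ and no logarithm. It is the cost of evaluating a single policy, and it is optimal even for methods that may output arbitrarily many policies. The key step is a cheap sparsification whose error is large but can be cancelled by another mixed policy. A support of $m+1$ policies costs an extra factor polylogarithmic in $m$. We also give a one-pass method that stores $2m+2$ policies and loses a factor $O(\log^2(Q^2/\epsilon))$.

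## 1 Introduction

Requirements on risk, safety or budget can be expressed by asking that the expected measurement vector of an agent lie in a convex set. A convenient way to meet them is to call an unconstrained RL algorithm on a sequence of scalar rewards and to randomize among the policies it returns (Le et al., 2019; Miryoosefi et al., 2019). Each policy may be a large network, so the mixture should be sparse. The C2RL method (Anonymous; see also Cai et al., 2021) keeps $m+1$ policies for $m$ measurements, which is the best possible in the worst case.

C2RL eliminates policies by solving linear systems in their measurement vectors, and its oracle is assumed to report these vectors exactly. Estimating one vector to squared error $\epsilon$ takes about $Q^2/\epsilon$ rollouts. Doing so at each of $Q^2/\epsilon$ calls takes $Q^4/\epsilon^2$. In contrast, the strategy of Blackwell (1956) needs one rollout per call, because errors average out over a dense mixture. A sparse mixture has few terms to average over, and it selects them using the noisy data. It is therefore natural to ask whether saving policies must cost rollouts.

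We show that it need not. Our method returns $2m$ policies and, up to an absolute constant, uses no more rollouts than the best dense method. Table 1 lists this result and two variants. We count the rollouts used for evaluation. Training inside the oracle is counted through the number of calls.

**Table 1:** Costs of an $\epsilon$-approximate solution up to constants, with $N=Q^2/\epsilon$. Every method makes $O(N)$ oracle calls.

| Method | Policies in the output | Rollouts |
|---|---|---|
| Blackwell (1956) | $O(N)$ | $N$ |
| Miryoosefi et al. (2019) | $O(N)$ | $N^2$, up to logarithms |
| C2RL | $m+1$ | exact evaluation assumed |
| **Theorem 4.3** | $2m$ | $N$ |
| **Theorem 4.5** | $m+1$ | $N\log^8(2m)$ |
| **Theorem 4.6** (one pass) | $2m+1$ | $N\log^2(2N)$ |
| Lower bound (Proposition 4.7) | any number | $N$ |

## 2 Related Work

One line of work reduces constrained RL to an RL oracle. Miryoosefi et al. (2019) allow inexact evaluation, but the error of each estimate is added to their final distance, which gives the entry in Table 1. C2RL obtains sparsity from the minor cycles of Wolfe (1976) under exact evaluation. Our starting point is Blackwell's strategy, which tolerates noise but is dense.

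A second line sparsifies a measure whose atoms are known. Examples are recombination (Litterer & Lyons, 2012), kernel thinning (Dwivedi & Mackey, 2021) and the approximation of zonoids by repeated halving (Talagrand, 1990). We borrow several ideas from this literature and from discrepancy theory. Rounding by projecting a Gaussian vector is due to Rothvoss (2017), and freezing the coordinates of a random walk is due to Lovett & Meka (2015). Walks whose covariance is dominated by its diagonal come from Bansal & Garg (2017) and Bansal (2019). Our multiplicative control of errors follows the spirit of Talagrand's argument.

With noisy atoms, straightforward repeated halving pays the full statistical price at each of logarithmically many scales. Median elimination (Even-Dar et al., 2006) avoids a similar loss for scalar bandits by using a geometric accuracy schedule. Here such a schedule makes the early errors much larger than the target accuracy. Our main contribution is to show that these errors can be undone.

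Convex hull membership has also been studied with bandit feedback (Niss et al., 2022; Qiao & Tewari, 2023). There the goal is to decide membership for a given list of arms. We are not aware of an earlier optimal rollout bound for constructing a sparse mixture.

## 3 Preliminaries

We consider a vector-valued Markov decision process with a finite set $\Pi$ of deterministic policies. A *rollout* of $\pi$ runs one fresh episode and reports its discounted return $X\in\mathbb R^m$. We assume $\|X\|\le Q$, and the coordinates of $X$ may be arbitrarily correlated. The measurement vector $c(\pi)=\mathbb EX$ is unknown. A mixed policy $\mu$ has $c(\mu)=\sum_\pi\mu(\pi)c(\pi)$, and these vectors form a polytope $\mathcal P$.

The target is a closed convex set $\Omega$, given by its projection operator. We assume that $\Omega$ meets $\mathcal P$. As in C2RL, the error is
$$\mathrm{err}(\mu)=\tfrac12\operatorname{dist}(c(\mu),\Omega)^2 .$$
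Given $\lambda\in\mathbb R^m$, the *RL oracle* returns some $\pi\in\arg\min_\pi\lambda^Tc(\pi)$, without its measurement vector. We count oracle calls and rollouts, and treat numerical computation as exact. Outside the theorem statements we rescale to $Q=1$.

We write $P_V$ for the orthogonal projection onto $V$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letter $C$ and the notation $O(\cdot)$ involve only absolute constants. The error $\xi$ of an average of $R$ rollouts satisfies
$$\mathbb E\|\xi\|^2\le 1/R,\qquad \Pr(\|\xi\|\ge t)\le2e^{-Rt^2/8},\qquad \mathbb E\|\xi\|^4\le C/R^2. \tag{1}$$
The tail bound is Hoeffding's inequality in Hilbert space (Pinelis, 1994). We also use the following result on leverage scores.

**Fact 3.1** (Cohen et al., 2015, Lemma 1). *Let $a_1,\dots,a_n\in\mathbb R^k$ and $\ell>0$. There are $d_i\in[0,1]$, at most $k/\ell$ of them different from $1$, such that $V=\{x:\sum_ix_id_ia_i=0\}$ satisfies $\|e_i-P_Ve_i\|^2\le\ell$ for all $i$.*

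## 4 Approach, Algorithm and Analysis

We first describe how to find a dense mixture and how to remove policies from a mixture. We then combine the two recursively and state the guarantees.

### 4.1 A Dense Solution from One Rollout per Call

For a nonempty closed convex set $K$, the procedure $\mathtt{Dense}(K,N)$ is Blackwell's strategy with a small perturbation. Let $\bar X_0=0$. At step $t=1,\dots,N$, draw $\rho_t$ uniformly from the ball of radius $1/t$ and query
$$\lambda_t=\bar X_{t-1}-\mathrm{Proj}_K(\bar X_{t-1})+\rho_t .$$
Take one rollout $X_t$ of the answer $\pi_t$, and let $\bar X_t$ be the average of $X_1,\dots,X_t$. The output $\mu$ is uniform on $\pi_1,\dots,\pi_N$. Repeated policies are treated as separate atoms.

**Lemma 4.1.** *With $D=\min_{p\in\mathcal P}\operatorname{dist}(p,K)$,*
$$\|\operatorname{dist}(\bar X_N,K)\|_{L^2}\le D+\sqrt{8/N},\qquad \|\bar X_N-c(\mu)\|_{L^2}\le1/\sqrt N .$$

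### 4.2 Removing Policies by Randomized Rounding

Let $V\subseteq\mathbb R^n$ have dimension $j\ge1$, and let $b\in\mathbb R^n$ have positive entries. The procedure $\mathtt{Round}(V,b)$ draws a standard Gaussian $g$ in $V$ and lets $x$ be the projection of $4\|b\|g/\sqrt j$ onto $V\cap\prod_i[-b_i,b_i]$. It repeats until $|x_i|=b_i$ for at least $j/2$ coordinates. It then changes the sign of $x$ if necessary, so that $x_i=-b_i$ for at least $j/4$ coordinates.

**Lemma 4.2.** *Each attempt succeeds with probability at least $1/2$. For every even convex $\varphi:V\to[0,\infty)$, the output satisfies*
$$\mathbb E\varphi(x)\le2\,\mathbb E\varphi\big(2\pi\|b\|g/\sqrt j\big).$$

Both lemmas are proved in Appendix A.

Consider a mixture with positive weights $w_1,\dots,w_n$ and measurement vectors $s_1,\dots,s_n$. Put $b_i=\sqrt{w_i}$, and let $A$ have columns $b_is_i$. For a $j$-dimensional $V\subseteq b^\perp$, a *rounding step in $V$* draws $x=\mathtt{Round}(V,b)$ and replaces $w_i$ by $w_i+b_ix_i$. The result is a mixture with at least $j/4$ fewer policies. Its measurement vector has moved by $Ax$, and Lemma 4.2 gives
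$$\mathbb E\big[\|Ax\|^2\mid V\big]\le8\pi^2\|AP_V\|_F^2/j. \tag{2}$$

An *estimate at budget $B$* is the matrix $\hat A$ obtained from $A$ by replacing each $s_i$ with an average of $\lceil Bw_i\rceil$ fresh rollouts. It costs at most $B+n$ rollouts. The columns of $\hat A-A$ are independent and centered, with mean squared norm at most $1/B$. In particular, $\hat Ab$ estimates the measurement vector of the mixture with mean squared error at most $1/B$.

The procedure $\mathtt{Reduce}(\mu,\delta)$ repeats the following while $n>2m$. It draws $\hat A$ at budget $\delta^{-2}$ and takes a rounding step in a subspace of $b^\perp\cap\ker\hat A$ of dimension $j=n-m-1\ge n/3$. Since $\|AP_V\|_F\le\|\hat A-A\|_F$, each step has $L^2$ error $O(\delta)$ by (2). Each step removes at least $n/12$ policies. Thus, starting from $n=O(m)$ policies, $\mathtt{Reduce}$ has error $O(\delta)$ and uses $O(\delta^{-2}+n)$ rollouts.

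### 4.3 Our Main Algorithm

Applied to a dense mixture, $\mathtt{Reduce}$ would take logarithmically many steps at full cost. Algorithm 1 spends geometrically fewer rollouts on larger supports. Let $C_0=200^8$.

**Algorithm 1** $\mathtt{Thin}(\mu,\delta)$

While the mixture has $n>C_0m$ policies:

1. Set $\theta=(m/n)^{1/8}$ and $R=\lceil\theta^{1/2}/(n\delta^2)\rceil$. Let $I$ index the $\lceil n/2\rceil$ smallest weights.
2. For $i\in I$, let $\hat s_i$ be the average of $R$ fresh rollouts of policy $i$.
3. Apply Fact 3.1 to the vectors $w_i(\hat s_i,1)\in\mathbb R^{m+1}$, $i\in I$, with $\ell=\theta^6$. Obtain $d$ and $V\subseteq\mathbb R^I$.
4. Draw $x=\mathtt{Round}(V,\mathbf 1)$. Set $w_i\leftarrow w_i(1+d_ix_i)$ for $i\in I$, and delete policies of weight zero.

The output $\nu$ is not guaranteed to be within $O(\delta)$ of $\mu$ in measurement. We prove instead that the reflection of $c(\nu)$ through $c(\mu)$ is almost achievable. We can therefore give $\nu$ half of the probability and ask the oracle to supply the other half. Errors in that half count only half as much, so it can be computed less accurately.

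**Algorithm 2** $\mathtt{Solve}(z,\delta)$

1. If $\delta\ge1$, return any one policy.
2. Set $\mu=\mathtt{Dense}(\{z\},\lceil\delta^{-2}\rceil)$ and $\nu=\mathtt{Thin}(\mu,\delta)$.
3. Compute an estimate $\hat y$ of $c(\nu)$ at budget $\delta^{-2}$.
4. Set $\nu'=\mathtt{Solve}(2z-\hat y,\,3\delta/2)$.
5. Return $\mathtt{Reduce}(\frac12\nu+\frac12\nu',\delta)$.

The full method runs $\mathtt{Dense}(\Omega,\lceil\delta^{-2}\rceil)$, takes its average return as $z$, and outputs $\mathtt{Solve}(z,\delta)$.

### 4.4 Convergence and Sparsity

**Theorem 4.3** (Optimal Rollout Complexity). *Let $0<\epsilon\le Q^2$. With $\delta$ a small constant times $\sqrt\epsilon/Q$, the method returns a mixture $\mu$ of at most $2m$ policies with $\mathbb E\,\mathrm{err}(\mu)\le\epsilon$. It uses $O(Q^2/\epsilon)$ oracle calls and $O(Q^2/\epsilon)$ rollouts, and it never holds more than $2m$ policies.*

Intermediate mixtures are stored as lists of oracle queries, and a policy is requested again whenever it has to be evaluated. These calls are included in the bound. The proof, in Appendix B, rests on the following lemma.

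**Lemma 4.4** (Reflection). *If $\mu$ has $N$ atoms, then $\nu=\mathtt{Thin}(\mu,\delta)$ has at most $C_0m$ atoms and takes $O(N+\delta^{-2})$ rollouts. Moreover,*
$$\big\|\operatorname{dist}(2c(\mu)-c(\nu),\mathcal P)\big\|_{L^2}\le C\delta .$$

The idea is that one pass of Algorithm 1 changes many weights at random, while its effect lies in only $m$ dimensions. Almost the same effect could be produced by changing each weight by a fraction at most $\theta$. Such a change increases the distance to each supporting hyperplane of $\mathcal P$ by a factor at most $1+\theta$, and these factors multiply to at most $2$. The algorithm never has to find this small change.

**Optimal Support.** A support of $m+1$ policies cannot be improved in general (Anonymous, Theorem 4.5). The steps of $\mathtt{Reduce}$ deteriorate near this size, because $j$ in (2) becomes small. In Appendix C we avoid the loss by imposing the low-noise constraints first.

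**Theorem 4.5.** *For $0<\epsilon\le Q^2$, a mixture of at most $m+1$ policies with $\mathbb E\,\mathrm{err}\le\epsilon$ can be found with $O(Q^2/\epsilon)$ oracle calls and $O(Q^2\log^8(2m)/\epsilon)$ rollouts.*

**One Pass.** Requesting a policy again may be undesirable. The method of Appendix D discards policies permanently.

**Theorem 4.6.** *Let $N\ge1$ and $\Lambda=1+\lfloor\log_2N\rfloor$. There is a method that makes exactly $N$ oracle calls, holds at most $2m+2$ policies, and uses at most $N(1+\Lambda^2)$ rollouts in expectation. It returns at most $2m+1$ policies with $\mathbb E\,\mathrm{err}\le16Q^2/N$.*

**Lower Bound.** A standard two-point argument (Appendix E) shows that the rollout bound of Theorem 4.3 is tight.

**Proposition 4.7.** *Let $m\ge1$ and $0<\epsilon\le Q^2/144$. A method with $\mathbb E\,\mathrm{err}\le\epsilon$ on all feasible problems needs at least $Q^2/(180\epsilon)$ rollouts in expectation on some problem. This holds even with unlimited oracle calls and unlimited support.*

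## 5 Conclusion

Up to a constant factor, finding a mixture of $2m$ policies that meets convex constraints takes as many rollouts as evaluating one policy. The result is theoretical. The constant in Theorem 4.3 is very large, whereas the constants in Theorem 4.6 are small. We do not know whether any logarithmic factor is necessary for a support of $m+1$, or for methods with $O(m)$ memory that never request a policy twice.

## References

Anonymous. A reduction approach to constrained reinforcement learning. Manuscript under double-blind review.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

T. Cai, W. Zhang, L. Gu, X. Zeng, and J. Gu. A policy efficient reduction approach to convex constrained deep reinforcement learning. arXiv:2108.12916, 2021.

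M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

H. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. *ICML*, 2019.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. E. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

L. Niss, Y. Sun, and A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664, 2022.

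I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer LNM 1206, 1986.

G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033, 2023.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711, 2015.

P. Wolfe. Finding the nearest point in a polytope. *Math. Programming*, 1976.

## A Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $f(x)=\frac12(\operatorname{dist}(x,K)-D)_+^2$. This is half the squared distance to a convex set, so $\nabla f$ is 1-Lipschitz. Fix $p\in\mathcal P$ with $\operatorname{dist}(p,K)=D$.

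At step $t$, write $x=\bar X_{t-1}$ and $a=\operatorname{dist}(x,K)$. If $a>D$, then $\nabla f(x)=(a-D)u$ with $u=(x-\mathrm{Proj}_Kx)/a$. The projection property gives $u^T(p-x)\le D-a$. Optimality of $\pi_t$ gives $a\,u^T(c(\pi_t)-p)\le2/t$. Hence
$$\nabla f(x)^T(c(\pi_t)-x)\le-2f(x)+2/t .$$
This also holds when $a\le D$. Since $\bar X_t=x+(X_t-x)/t$ and $\|X_t-x\|\le2$, the numbers $f_t=\mathbb Ef(\bar X_t)$ satisfy
$$f_t\le(1-2/t)f_{t-1}+4/t^2 .$$
Thus $t^2f_t\le(t-1)^2f_{t-1}+4$, so $f_N\le4/N$. This proves the first bound. The second holds because the $X_t-c(\pi_t)$ are martingale differences with second moment at most $1$. ∎

*Proof of Lemma 4.2.* Let $\kappa=4\|b\|/\sqrt j$, and let $F(g)$ be the projection of $\kappa g$. The map $F:V\to V$ is odd, Lipschitz and piecewise affine. For almost every $g$ its derivative is $\kappa P_{E(g)}$, where
$$E(g)=\{v\in V: v_i=0\text{ whenever }|F_i(g)|=b_i\}.$$
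Gaussian integration by parts gives
$$\kappa\,\mathbb E\dim E(g)=\mathbb E\,g^TF(g)\le\|b\|\sqrt j .$$
So $\mathbb E\dim E(g)\le j/4$, and $\dim E(g)\le j/2$ with probability at least $1/2$. In that event at least $j/2$ coordinates are tight.

The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
$$\mathbb E\varphi(F(g)-\mathbb EF)\le\mathbb E\varphi\big(\tfrac\pi2DF(g)g'\big)$$
for Lipschitz $F$, convex $\varphi$ and an independent copy $g'$ of $g$. Here $\mathbb EF=0$. Given $g$, the vector $g'-P_{E(g)}g'$ is centered and independent of $P_{E(g)}g'$. By Jensen's inequality, the right side is therefore at most $\mathbb E\varphi(\frac\pi2\kappa g')$. Conditioning on success costs a factor at most $2$, and the sign change does not affect $\varphi$. ∎

## B Proof of Theorem 4.3

We deduce the theorem from Lemma 4.4, and then prove that lemma.

*Proof of Theorem 4.3.* We claim that, for an absolute constant $C_2$ and all $z$ and $\delta$,
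$$\|c(\mathtt{Solve}(z,\delta))-z\|_{L^2}\le\operatorname{dist}(z,\mathcal P)+C_2\delta. \tag{3}$$
We use induction on the depth of the recursion. For $\delta\ge1$ the claim holds if $C_2\ge2$, since $\mathcal P$ has diameter at most $2$.

For $\delta<1$, put $z'=2z-\hat y$. Then
$$\operatorname{dist}(z',\mathcal P)\le2\|z-c(\mu)\|+\operatorname{dist}(2c(\mu)-c(\nu),\mathcal P)+\|c(\nu)-\hat y\|.$$
By Lemmas 4.1 and 4.4, this has $L^2$ norm at most $2\operatorname{dist}(z,\mathcal P)+C\delta$. Also,
$$\tfrac12c(\nu)+\tfrac12c(\nu')-z=\tfrac12(c(\nu)-\hat y)+\tfrac12(c(\nu')-z').$$
Apply the induction hypothesis conditionally on $z'$. The input of $\mathtt{Reduce}$ has at most $(C_0+2)m$ atoms, so that call adds error $O(\delta)$. The left side of (3) is therefore at most
$$\operatorname{dist}(z,\mathcal P)+C_1\delta+\tfrac34C_2\delta,$$
where $C_1$ does not depend on $C_2$. Taking $C_2=\max(2,4C_1)$ proves (3).

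By Lemma 4.1, the initial point $z$ is within $O(\delta)$ of both $\Omega$ and $\mathcal P$ in $L^2$. Hence the output has $\mathbb E\,\mathrm{err}=O(\delta^2)$.

Depth $k$ of the recursion has accuracy $\delta_k=(3/2)^k\delta$. If $\delta_k<1$, all its atoms are created at depth $k$ or deeper, so there are $O(\delta_k^{-2})$ of them. It therefore uses $O(\delta_k^{-2})$ rollouts, and the sum over $k$ is $O(\delta^{-2})$.

It remains to bound calls and memory. Each query $\lambda_t$ has a density and $\Pi$ is finite. Almost surely, all minimizers for $\lambda_t$ thus have the same measurement vector, and we can store an atom as its query. The policy in line 1 of Algorithm 2 is also obtained from a random query. To estimate an atom, call the oracle, take the rollouts and discard the policy. Each such call comes with at least one rollout. The output policies are requested once more at the end. This gives $O(\delta^{-2})$ calls, with one policy in memory until the output is assembled. ∎

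The next two lemmas replace a Gaussian vector by a vector with uniformly small entries and nearly the same image.

**Lemma B.1.** *Let $Y\subseteq\mathbb R^n$ be a subspace with $\|P_Ye_i\|^2\le\ell$ for all $i$, and let $g$ be standard Gaussian in $Y$. For every matrix $\Xi$ with $n$ columns and every $\eta>0$,*
$$\mathbb E\min_{v\in Y,\ \|v\|_\infty\le\eta}\|\Xi(g-v)\|^2\le12\,\ell\,\eta^{-4}\|\Xi\|_F^2 .$$

*Proof.* Choose an orthonormal basis $y_1,y_2,\dots$ of $Y$ such that the $\Xi y_k$ are orthogonal and $\alpha_k=\|\Xi y_k\|^2$ is nonincreasing. Split it into blocks $Y_h=\operatorname{span}\{y_k:2^h\le k<2^{h+1}\}$, $h\ge0$. Generate $g$ as the endpoint of a process $g_t$ that performs standard Brownian motion in $Y_h$ during $[h,h+1]$.

Define $v_0=0$ and $dv_t=G_t\,dg_t$. Here $G_t$ projects onto the vectors of the current block that vanish on
$$F_t=\{i:|v_{t,i}|=\eta\}.$$
The set $F_t$ only grows. The endpoint $v$ lies in $Y$ and satisfies $\|v\|_\infty\le\eta$.

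Up to time $h+1$, coordinate $i$ of $v_t$ has quadratic variation at most $q_i=\sum_{k<2^{h+1}}y_{k,i}^2$. We have $q_i\le\ell$ and $\sum_iq_i\le2^{h+1}$. A continuous martingale started at zero with quadratic variation at most $q$ has fourth moment at most $3q^2$, by time change to Brownian motion. Markov's inequality gives
$$\mathbb E|F_{h+1}|\le3\eta^{-4}\sum_iq_i^2\le6\,\ell\,\eta^{-4}2^h .$$
During $[h,h+1]$, the projection $P_{Y_h}-G_t$ has rank at most $|F_{h+1}|$. By the Itô isometry, $\mathbb E\|P_{Y_h}(g-v)\|^2\le\mathbb E|F_{h+1}|$. Therefore
$$\mathbb E\|\Xi(g-v)\|^2\le6\,\ell\,\eta^{-4}\sum_h2^h\alpha_{2^h}\le12\,\ell\,\eta^{-4}\sum_k\alpha_k\le12\,\ell\,\eta^{-4}\|\Xi\|_F^2 .\qquad∎$$

**Lemma B.2.** *Let $0<\theta<1$, and let $V\subseteq\mathbb R^n$ be a subspace with $\|e_i-P_Ve_i\|^2\le\theta^6$ for all $i$. Let $g$ be standard Gaussian in $V$. For every $m\times n$ matrix $\Xi$ with columns $\xi_i$ and every $\beta>0$,*
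$$\mathbb E\min_{v\in V,\ \|v\|_\infty\le\theta/8}\|\Xi(g-v)\|^2\le C\Big(\theta\|\Xi\|_F^2+\frac{m\beta}{\theta^6}+\frac1\beta\sum_i\|\xi_i\|^4\Big).$$

*Proof.* Let $\Xi_1$ keep the columns with $\|\xi_i\|^2>\beta$ and be zero elsewhere. Split the singular value decomposition of $\Xi-\Xi_1$ as $\Xi_2+\Xi_3$, where $\Xi_2$ has the terms with squared singular value at most $\beta/\theta^6$. Then
$$\|\Xi_1\|_F^2\le\frac1\beta\sum_i\|\xi_i\|^4,\qquad\|\Xi_2\|_F^2\le\frac{m\beta}{\theta^6}. \tag{4}$$
The row space $Z$ of $\Xi_3$ satisfies $P_Z\preceq(\theta^6/\beta)(\Xi-\Xi_1)^T(\Xi-\Xi_1)$. Hence $\|P_Ze_i\|^2\le\theta^6$.

Let $Y\subseteq V$ be spanned by the eigenvectors of $P_VP_ZP_V$ with eigenvalue above $\theta$, and let $Y'=V\cap Y^\perp$. Then
$$\|P_Ye_i\|^2\le\theta^{-1}\|P_ZP_Ve_i\|^2\le\theta^{-1}\big(\|P_Ze_i\|+\|e_i-P_Ve_i\|\big)^2\le4\theta^5 .$$
Lemma B.1 gives a random $v\in Y$ with $\|v\|_\infty\le\theta/8$ and $\mathbb E\|\Xi(P_Yg-v)\|^2\le C\theta\|\Xi\|_F^2$.

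For the other component, $\|P_ZP_{Y'}\|^2\le\theta$ and $\Xi_3=\Xi_3P_Z$. So
$$\mathbb E\|\Xi P_{Y'}g\|^2=\|\Xi P_{Y'}\|_F^2\le3\big(\|\Xi_1\|_F^2+\|\Xi_2\|_F^2+\theta\|\Xi\|_F^2\big).$$
Combining the two components with (4) proves the lemma. ∎

*Proof of Lemma 4.4.* Consider one pass of Algorithm 1, conditionally on the past. Put $n'=|I|$. We have $\theta<1/200$, and $w_i\le2/n$ for $i\in I$.

**Support.** The dimension of $V$ is $j\ge n'-m-1\ge3n'/4$, so at least $3n'/16$ coordinates of $x$ equal $-1$. At most $(m+1)/\theta^6\le2\theta^2n\le n'/16$ of the $d_i$ differ from $1$. Hence at least $n'/8\ge n/16$ weights become zero. The weights stay nonnegative, and they still sum to one because $x\in V$.

**Error of one pass.** Let $\Xi$ have columns $\xi_i=d_iw_i(s_i-\hat s_i)$, $i\in I$. For $v\in V$,
$$\sum_{i\in I}v_id_iw_is_i=\Xi v. \tag{5}$$
Define the even convex function
$$\varphi(y)=\min_{v\in V,\ \|v\|_\infty\le\theta}\|\Xi(y-v)\|^2,$$
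and put $r=\varphi(x)^{1/2}$. Since $2\pi\sqrt{n'/j}\le8$, Lemma 4.2 bounds the expectation of $r^2$, given the estimates, by $2\,\mathbb E\varphi(8g)$. This is $128$ times the left side of Lemma B.2.

Put $\sigma^2=4/(n^2R)$ and $\beta=\sigma^2/\theta$. Although $d$ depends on the estimates, we always have $\|\xi_i\|\le(2/n)\|s_i-\hat s_i\|$. By (1), $\mathbb E\|\xi_i\|^2\le\sigma^2$ and $\mathbb E\|\xi_i\|^4\le C\sigma^4$. Since $m=\theta^8n$, each of the three terms in Lemma B.2 has expectation at most $C\theta n\sigma^2$. Thus
$$\mathbb Er^2\le\frac{C\theta}{nR}\le C\theta^{1/2}\delta^2. \tag{6}$$

**Distances to supporting hyperplanes.** For a unit vector $u$, let
$$h_u(y)=u^Ty-\min_{p\in\mathcal P}u^Tp .$$
This function is affine, 1-Lipschitz and nonnegative on $\mathcal P$. Let $y$ and $y^+$ be the measurement vectors before and after the pass, and let $v$ attain $\varphi(x)$. Use $v$ in place of $x$ in line 4 of Algorithm 1. This gives a mixture with weights at most $(1+\theta)w_i$. By (5), its measurement vector is at distance $r$ from $y^+$. Therefore, simultaneously for all $u$,
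$$h_u(y^+)\le(1+\theta)h_u(y)+r. \tag{7}$$

**Summing over passes.** For each $k\ge0$, at most one pass has $(16/15)^k<n/(C_0m)\le(16/15)^{k+1}$. In that pass $\theta\le\theta_k:=(15/16)^{k/8}/200$. Let $r_k$ be its value of $r$, or zero if there is no such pass. Since $\sum_k\theta_k<0.63<\log2$, iterating (7) gives
$$h_u(c(\nu))\le2h_u(c(\mu))+2\sum_kr_k .$$
As $h_u$ is affine, this says that $h_u(2c(\mu)-c(\nu))\ge-2\sum_kr_k$ for every unit $u$. By separation,
$$\operatorname{dist}(2c(\mu)-c(\nu),\mathcal P)\le2\sum_kr_k .$$
By (6), the right side has $L^2$ norm at most $C\delta\sum_k\theta_k^{1/4}=O(\delta)$.

Finally, a pass uses at most $nR\le n+\theta^{1/2}\delta^{-2}$ rollouts. Both terms sum geometrically, to $O(N+\delta^{-2})$. ∎

## C Proof of Theorem 4.5

We use the notation of Section 4.2 and put $L=\log(2m)$.

**Lemma C.1.** *Let $m+2\le n\le2m$ and $j=n-m-1$. With $O(L(B+n))$ rollouts, one can find a $j$-dimensional $V\subseteq b^\perp$ such that $\mathbb E\|AP_V\|_F^2\le CjL^4/B$.*

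*Proof of Theorem 4.5.* Start from the output of Theorem 4.3, which has $n\le2m$ and $n=O(\delta^{-2})$ atoms. While $n>m+1$, take a rounding step in the subspace of Lemma C.1, with $B=L^6/\delta^2$. Each step reduces $n-m-1$ by at least a quarter, so there are $O(L)$ steps. By (2), each has $L^2$ error $O(L^2/\sqrt B)=O(\delta/L)$. The total error is $O(\delta)$, and the number of rollouts is $O(L^2(B+n))=O(L^8/\delta^2)$. ∎

We need two matrix inequalities. For a fixed symmetric $H$ and independent bounded symmetric $M_i$, Lieb's theorem gives (Tropp, 2012, Corollary 3.3, applied to each $M_i$ in turn)
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iM_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{M_i}\Big). \tag{8}$$
For a sum $Z$ of independent centered $m\times n$ matrices $Z_i$ with $n\le2m$, Theorem I of Tropp (2015) gives
$$\mathbb E\|Z\|^2\le CL\max\big(\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\big)+CL^2\,\mathbb E\max_i\|Z_i\|^2. \tag{9}$$

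*Proof of Lemma C.1.* We maintain a subspace $U\subseteq\mathbb R^m$ of untreated directions, of dimension $r$, and a subspace $W\subseteq b^\perp$ of dimension $r+j$. Initially $U=\mathbb R^m$ and $W=b^\perp$. While $r>j$, perform the following stage.

1. Put $p_i=\|P_We_i\|^2$. From two fresh rollouts of policy $i$, form $\zeta_i=(X_i-X_i')/\sqrt2$. Set $\hat\Gamma=\sum_ip_i\zeta_i\zeta_i^T$.
2. Compress $\hat\Gamma$ to $U$. Let $U'\subseteq U$ be spanned by the eigenvectors for its $\lceil r/2\rceil$ smallest eigenvalues.
3. Draw a fresh $\hat A$ at budget $B$. Replace $W$ by a subspace of $W\cap\ker(P_{U'}\hat A)$ of dimension $\lfloor r/2\rfloor+j$. Replace $U$ by $U\cap U'^\perp$.

When $r\le j$, draw a last $\hat A$ and choose a $j$-dimensional $V\subseteq W\cap\ker(P_U\hat A)$. There are $O(L)$ stages, which gives the rollout bound.

Consider one stage, conditionally on the past, with $U$ and $W$ as at its start. Let $\Sigma_i$ be the covariance of a rollout of policy $i$, and let $\Gamma=\sum_ip_i\Sigma_i=\mathbb E\hat\Gamma$. Since $\|\zeta_i\|^2\le2$ and $\sum_ip_i\le2r$, we have $\operatorname{tr}\hat\Gamma\le4r$. Hence $\|P_{U'}\hat\Gamma P_{U'}\|\le8$.

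Take $M_i=-p_i\zeta_i\zeta_i^T/2$. The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives $\log\mathbb Ee^{M_i}\preceq-p_i\Sigma_i/4$. With $H=\Gamma/4$, (8) yields $\mathbb E\operatorname{tr}\exp(\Gamma/4-\hat\Gamma/2)\le m$. By Jensen's inequality,
$$\mathbb E\|P_{U'}\Gamma P_{U'}\|\le16+\mathbb E\lambda_{\max}(\Gamma-2\hat\Gamma)\le16+4\log m. \tag{10}$$

Let $\xi_i$ be the columns of $\hat A-A$, and put
$$Z=P_{U'}(\hat A-A)P_W=\sum_i(P_{U'}\xi_i)(P_We_i)^T .$$
Given $U'$, the summands are independent and centered, and
$$\mathbb EZZ^T\preceq P_{U'}\Gamma P_{U'}/B,\qquad\mathbb EZ^TZ\preceq P_W/B .$$
The tail bound in (1) gives $\mathbb E\max_i\|\xi_i\|^2\le CL/B$. So (9) and (10) imply $\mathbb E\|Z\|^2\le CL^3/B$.

The final $V$ lies in $W\cap\ker(P_{U'}\hat A)$. However it depends on this stage, we therefore have
$$\|P_{U'}AP_V\|_F^2=\|ZP_V\|_F^2\le j\|Z\|^2 .$$
For the last $U$, $W$ and $\hat A$,
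$$\mathbb E\|P_UAP_V\|_F^2\le\mathbb E\|(\hat A-A)P_W\|_F^2\le\dim W/B\le2j/B .$$
The spaces $U'$ from all stages and the last $U$ decompose $\mathbb R^m$ orthogonally. Summing over them proves the lemma. ∎

## D Proof of Theorem 4.6

Run $\mathtt{Dense}(\Omega,N)$ and put each new policy into a buffer, with weight $1$ and level $0$. Whenever a policy enters level $l$, replace its estimate $\hat s_i$ by the average of $\Lambda2^l$ fresh rollouts. While the buffer holds $2m+2$ policies, perform the following *move*.

1. Apply Fact 3.1 to the vectors $(\hat s_i,1)$ with $\ell=2/3$. Put $G=\operatorname{diag}(d)P_V\operatorname{diag}(d)$.
2. Let the weights follow Brownian motion with covariance $G$. Stop when some $w_i$ reaches $0$ or $2^{l_i+1}$, where $l_i$ is its level.
3. Discard the policies of weight $0$. Raise by one the level of those with weight $2^{l_i+1}$.

At the end, divide the weights by $N$.

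Some $d_i$ equals $1$, since $\frac32(m+1)<2m+2$. Also $G_{ii}\ge d_i^2/3$. Hence $G\ne0$, and
$$G\preceq\operatorname{diag}(d)^2\preceq3\operatorname{diag}(G_{11},G_{22},\dots). \tag{11}$$
A move therefore has finite expected duration. Its increment $\Delta$ satisfies $\sum_i\Delta_i(\hat s_i,1)=0$, so total weight is conserved. Weights are at most $N$, there are at most $\Lambda$ levels, and there are at most $N\Lambda$ moves.

The buffer does not influence $\mathtt{Dense}$, so we may condition on its sequence of policies. Each weight is a nonnegative martingale started at $1$. It reaches level $l$ with probability at most $2^{-l}$. The buffer thus uses at most $N\Lambda^2$ rollouts in expectation.

Given the past, $\Delta$ is centered, and by optional stopping its covariance is a scalar multiple of $G$. Write $\xi_i=s_i-\hat s_i$. Then $\sum_i\Delta_is_i=\sum_i\Delta_i\xi_i$, and (11) gives
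$$\mathbb E\Big\|\sum_i\Delta_is_i\Big\|^2\le3\sum_i\mathbb E\big[\|\xi_i\|^2\Delta_i^2\big].$$
While policy $i$ is at level $l$, its error $\xi_i$ is fixed. Its weight starts that level at $2^l$ and stays in $[0,2^{l+1}]$. Given the history up to and including this estimate, the squared increments of the weight at this level have expected sum at most $4^l$. By (1) and orthogonality of martingale increments, the final weights satisfy
$$\mathbb E\Big\|\sum_{i=1}^N(w_i-1)s_i\Big\|^2\le3N\sum_{l=0}^{\Lambda-1}2^{-l}\cdot\frac1{\Lambda2^l}\cdot4^l=3N .$$
After division by $N$, the buffer adds $L^2$ error at most $\sqrt{3/N}$. With Lemma 4.1,
$$\mathbb E\,\mathrm{err}\le\frac{(1+\sqrt8+\sqrt3)^2}{2N}\le\frac{16}N.\qquad∎$$

## E Proof of Proposition 4.7

It suffices to treat $m=1$, since other coordinates can be set to zero. Let $\Omega=\{0\}$ and $\Delta=3\sqrt\epsilon\le1/4$. Consider one decision between two actions with returns in $\{-1,1\}$ and means $\frac12+s$ and $-\frac12+s$, where $s\in\{\Delta,-\Delta\}$. Both problems are feasible, and the oracle can answer every query identically in both.

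An output with weight $p$ on the first action has measurement $p-\frac12+s$. Its error is at least $9\epsilon/2$ if $s=\Delta$ and $p\ge\frac12$, or if $s=-\Delta$ and $p<\frac12$. By Markov's inequality, each event has probability at most $2/9$ in the corresponding problem. The two laws of the transcript are thus at total variation distance at least $5/9$. By Pinsker's inequality, their relative entropy exceeds $1/2$.

For $\pm1$ variables with means $a$ and $a'$, the relative entropy is at most $(a-a')^2/(1-a'^2)$. One rollout therefore contributes at most $4\Delta^2/(1-9/16)\le90\epsilon$. By the chain rule, the expected number of rollouts is at least $1/(180\epsilon)$. ∎
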